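# Fourier series-based plug-in bandwidths for circular data: a short proof of their asymptotic behaviour

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tenreiro (2022) established consistency, rates of convergence and asymptotic normality for a Fourier series-based plug-in bandwidth selector for circular data. The result concerns non-uniform densities of Hölder smoothness $s>2$ ($s>9/2$ for normality) and a data-dependent number of Fourier terms subject to growth conditions. We give a short, self-contained proof under the same assumptions and with the same rates. It rests on one algebraic identity, which controls all admissible numbers of terms at once and replaces the theory of U-statistics by the variance of a sample mean. We also give a short proof of the accompanying expansion of the mean integrated squared error, for densities with a square integrable second derivative and centred nonnegative kernels whose third absolute moment is negligible relative to the second.

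KEYWORDS: Circular data; Bandwidth selection; Plug-in rule; Quadratic functionals; Fourier coefficients.

AMS 2010 SUBJECT CLASSIFICATIONS: 62G07, 62G20

## 1 Introduction

Let $X_1,\ldots,X_n$, $n\ge2$, be independent angles in $[0,2\pi[$ with common density $f$, and consider the estimator

$$\hat f_n(x)=\frac1n\sum_{j=1}^n\delta_n(x-X_j),\tag{1}$$

where $\delta_n$ is a $2\pi$-periodic density concentrating at the origin. Kernel estimators of this form are studied in Hall, Watson, and Cabrera (1987) and Di Marzio, Panzera, and Taylor (2009). For the usual kernels and smooth $f$, the asymptotically optimal bandwidth depends on $f$ only through

$$\theta_2=\int_0^{2\pi}f''(x)^2dx.$$

Tenreiro (2022) estimates $\theta_2$ from the first $\hat m$ empirical Fourier coefficients, with $\hat m$ chosen from the data. His main result, Theorem 7, describes the relative error of the resulting bandwidth. (We use the numbering of the manuscript dated 13 April 2022.)

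The proof given there is a reduction to Lemma 1 of Tenreiro (2011), which concerns the projection estimators of Laurent (1997) with a random number of terms. A Hermite series counterpart appears in Tenreiro (2020), and Klar, Milošević, and Obradović (2025) appeal to the same lemma for their own selector. The established way to analyse such estimators is to regard them as U-statistics, apply Hoeffding's decomposition, and bound the bias, the linear part and the degenerate part for a deterministic smoothing parameter. Giné and Nickl (2008) give a particularly short version for a kernel estimator of $\int f^2$. A data-dependent parameter then needs a further argument.

Our main purpose is to prove Tenreiro's Theorem 7, restated as Theorem 2 below, without these steps. If $\hat m\ge\ell$, we linearise only the first $\ell$ terms of the estimator and leave the other squares unexpanded. The linear term then does not depend on $\hat m$, and the remainder is a sum of nonnegative terms minus a deterministic tail. Its expectation is bounded one frequency at a time. No degenerate U-statistic, covariance between frequencies or fourth moment has to be estimated. Our second purpose is to derive the mean integrated squared error (MISE) expansion of Tenreiro (2022, Theorem 3) in a few lines from the same Fourier coefficients.

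Several ingredients are borrowed. Bounding the remainder of a plug-in estimator by a squared norm of the estimation error is a standard device (see Goldstein and Messer 1992; Newey 1994). As we recall it, the argument of Tenreiro (2011, 2020) already confines $\hat m$ between two deterministic values, and then uses monotonicity in the number of terms to invoke the deterministic theory. We were unable to consult those two proofs again, and we claim no novelty for this confinement. What we contribute is the partial linearisation (9), together with the observation that it suffices for the whole theorem.

Section 2 treats the MISE and Section 3 the bandwidth selector. Section 4 discusses the scope of the argument. The proofs are in Section 5, where the proof of Theorem 2 can be read independently of that of Theorem 1.

## 2 MISE expansion and the optimal bandwidth

As in Tenreiro (2022), $f$ is identified with its $2\pi$-periodic extension, and differentiability refers to this extension. Our minimal assumption is

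(F) $f$ is differentiable, $f'$ is absolutely continuous, and $\theta_2<\infty$.

We take $\delta_n$ nonnegative and $2\pi$-periodic, and write

$$\alpha(\delta_n)=\int_{-\pi}^{\pi}\delta_n(y)^2dy,\qquad \beta(\delta_n)=\int_{-\pi}^{\pi}y^2\delta_n(y)dy,\qquad a_2(\delta_n)=\int_{-\pi}^{\pi}\cos(2y)\delta_n(y)dy.$$

The conditions on $\delta_n$ are

(D.1) $\int_{-\pi}^{\pi}\delta_n(y)dy=1$, $\int_{-\pi}^{\pi}y\,\delta_n(y)dy=0$ and $\alpha(\delta_n)<\infty$, for all $n$;

(D.2) $\int_{-\pi}^{\pi}|y|^3\delta_n(y)dy=o(\beta(\delta_n))$.

**Theorem 1.** *Under (F), (D.1) and (D.2), we have $\alpha(\delta_n)\to\infty$, $\beta(\delta_n)\to0$ and*

$$\mathrm E\int_0^{2\pi}\{\hat f_n(x)-f(x)\}^2dx=\frac{\alpha(\delta_n)}n+\frac14\beta(\delta_n)^2\theta_2+O(n^{-1})+o\big(\beta(\delta_n)^2\big).$$

*Moreover, $1-a_2(\delta_n)=2\beta(\delta_n)(1+o(1))$, so $\beta(\delta_n)$ may be replaced by $(1-a_2(\delta_n))/2$ in this expansion.*

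The hypotheses follow from those of Tenreiro (2022, Theorem 3), and both of his expansions are contained in the conclusion. The Fourier form of the MISE that we use goes back, for linear data, to Watson and Leadbetter (1963). It is used for the wrapped Cauchy kernel by Tenreiro (2022, Theorem 4) and for the Fejér kernel by Klar et al. (2025). Those two kernels do not satisfy (D.2).

When $\delta_n$ has a bandwidth $h$ such that $\alpha(\delta_n)\sim c_1/h$ and $\beta(\delta_n)\sim c_2h^2$, and $\theta_2>0$, the leading terms of the MISE are minimised at

$$h^*=c\,\theta_2^{-1/5}n^{-1/5},\tag{2}$$

with $c=(c_1/c_2^2)^{1/5}$. From now on $c$ is an arbitrary positive constant. This covers both classes of kernel estimators in Tenreiro (2022), where $c$ is denoted by $\boldsymbol c(L)$ or $\boldsymbol d(K)$.

## 3 The Fourier series-based plug-in selector

For $k\ge1$, put

$$\varphi_k=\mathrm E\,e^{ikX_1},\qquad \hat\varphi_k=\frac1n\sum_{j=1}^ne^{ikX_j},\qquad w_k=\frac{k^4}{\pi}.$$

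Under (F), Parseval's identity gives $\theta_2=\sum_{k\ge1}w_k|\varphi_k|^2$. The two estimators of Tenreiro (2022, eqs. 32 and 30) are

$$\bar\theta_m=\sum_{k=1}^mw_k|\hat\varphi_k|^2\qquad\text{and}\qquad\check\theta_m=\sum_{k=1}^mw_k\hat c_k,$$

where

$$\hat c_k=\frac2{n(n-1)}\sum_{1\le j<j'\le n}\cos\big(k(X_j-X_{j'})\big).$$

Let $\hat\theta_m$ stand for either of them, and let $\hat m=\hat m(X_1,\ldots,X_n)$ take nonnegative integer values. The plug-in bandwidth is

$$\hat h=c\,\hat\theta_{\hat m}^{-1/5}n^{-1/5}.$$

It may be defined arbitrarily when $\hat\theta_{\hat m}\le0$, an event whose probability tends to zero in all the cases below.

**Theorem 2** (Tenreiro 2022, Theorem 7)**.** *Let $s=p+\alpha>2$, where $p\in\mathbb N$ and $\alpha\in\,]0,1]$. Suppose that $f$ is not the uniform density, is $p$ times differentiable, and satisfies, for some $C>0$,*

$$|f^{(p)}(x)-f^{(p)}(y)|\le C|x-y|^\alpha,\qquad x,y\in\mathbb R.\tag{3}$$

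*a)* Consistency. *If $\hat m\xrightarrow{p}\infty$ and $\hat m^5/n\xrightarrow{p}0$, then $\hat h/h^*\xrightarrow{p}1$.*

*b)* Rates of convergence. *If*

$$\mathrm P\big(C_1n^{\xi_1}\le\hat m\le C_2n^{\xi_2}\big)\to1\tag{4}$$

*for some $C_1,C_2>0$ and $0<\xi_1\le\xi_2<1/5$, then*

$$\frac{\hat h}{h^*}-1=O_p\Big(n^{-\min\{1/2,\;1-5\xi_2,\;2\xi_1(s-2)\}}\Big).$$

*c)* Asymptotic normality. *If $s>9/2$ and (4) holds with $\frac1{4(s-2)}<\xi_1\le\xi_2<\frac1{10}$, then*

$$\sqrt n\Big(\frac{\hat h}{h^*}-1\Big)\xrightarrow{d}N\big(0,\sigma^2(f)\big),\qquad \sigma^2(f)=\frac4{25}\left(\frac{\mathrm E\big(f^{(4)}(X_1)^2\big)}{\big(\mathrm Ef^{(4)}(X_1)\big)^2}-1\right).$$

The original statement imposes (3) on $[0,2\pi]$. For a periodic function the two conditions are equivalent, up to doubling $C$.

The three parts come from a single finite-sample inequality. For $\ell\ge1$, define

$$B_\ell=\sum_{k>\ell}w_k|\varphi_k|^2,\qquad g_\ell(x)=\sum_{k=1}^\ell w_k\operatorname{Re}\big(\overline{\varphi_k}\,e^{ikx}\big),\qquad Z_\ell=\frac1n\sum_{j=1}^n\big\{g_\ell(X_j)-\mathrm Eg_\ell(X_j)\big\}.$$

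When $f^{(4)}$ exists and is continuous, $g_\ell$ is the $\ell$th partial sum of its Fourier series.

**Proposition 1.** *Under (F), for all integers $1\le\ell\le M$ and $n\ge2$,*

$$\mathrm E\max_{\ell\le m\le M}\big|\hat\theta_m-\theta_2-2Z_\ell\big|\le B_\ell+\frac{2M^5}n.\tag{5}$$

Since the maximum is inside the expectation, the way in which $\hat m$ depends on the sample plays no role. Smoothness beyond (F) is quantified by a classical estimate. We include its proof, a variant of the argument for Bernstein's theorem on absolutely convergent Fourier series (see Zygmund 1959, Chapter VI).

**Lemma 1.** *If (3) holds with $s=p+\alpha>2$, then for every integer $j\ge1$,*

$$\sum_{k\ge j}w_k|\varphi_k|^2\le8\pi C^2j^{4-2s}.$$

## 4 Conclusions

Theorem 2 reduces to Proposition 1, the decay of the Fourier coefficients of $f$, and the central limit theorem for a sample mean. Part a) uses Proposition 1 alone, so it holds for every non-uniform density satisfying (F).

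The argument is short because it uses no cancellation in the quadratic remainder. This suits $\bar\theta_m$, whose bias

$$\mathrm E\bar\theta_m-\theta_2=\frac1n\sum_{k=1}^mw_k(1-|\varphi_k|^2)-B_m$$

already contains terms of both orders appearing in (5). For $\check\theta_m$ with a suitable deterministic $m$, U-statistic methods give more, namely the rate $n^{-1/2}$ for $s>17/4$ (Laurent 1997). That refinement is not part of Theorem 2, and our argument does not yield it.

## 5 Proofs

Limits are taken as $n\to\infty$, and integrals are over one period. We use Parseval's identity in the form

$$\int u(x)^2dx=\frac1\pi\sum_{k\ge1}\Big|\int u(x)e^{ikx}dx\Big|^2,\tag{6}$$

valid for real, periodic, square integrable $u$ with $\int u=0$. Integration by parts gives $\int f^{(r)}(x)e^{ikx}dx=(-ik)^r\varphi_k$ whenever $f^{(r-1)}$ is absolutely continuous. Finally, $\varepsilon_k=\hat\varphi_k-\varphi_k$ is a centred mean of independent variables of modulus one, so

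$$\mathrm E|\varepsilon_k|^2=\frac{1-|\varphi_k|^2}n\le\frac1n.\tag{7}$$

**Proof of Theorem 1:** Write $\beta=\beta(\delta_n)$ and $d_k=\int\delta_n(y)e^{iky}dy$. Jensen's inequality and (D.2) give $\beta^{3/2}\le\int_{-\pi}^\pi|y|^3\delta_n(y)dy=o(\beta)$, so $\beta\to0$. Taylor's formula for $e^{iky}$, with (D.1) and (D.2), gives for each $k$

$$|1-d_k|\le\frac{k^2\beta}2\qquad\text{and}\qquad\frac{1-d_k}\beta\to\frac{k^2}2.\tag{8}$$

Taking real parts at $k=2$ proves the assertion about $a_2(\delta_n)$. Also $d_k\to1$ for each $k$, and hence $\alpha(\delta_n)=\frac1{2\pi}+\frac1\pi\sum_{k\ge1}|d_k|^2\to\infty$.

Since $\int\hat f_n(x)e^{ikx}dx=d_k\hat\varphi_k$, it follows from (6) and (7) that

$$\mathrm E\int(\hat f_n-f)^2=\frac1{\pi n}\sum_{k\ge1}|d_k|^2(1-|\varphi_k|^2)+\frac1\pi\sum_{k\ge1}|1-d_k|^2|\varphi_k|^2.$$

The first term is $\alpha(\delta_n)/n+O(1/n)$, because $|d_k|\le1$ and $\sum|\varphi_k|^2<\infty$. The second, divided by $\beta^2$, tends to $\theta_2/4$ by (8) and dominated convergence. ■

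**Proof of Proposition 1:** Let $\ell\le m\le M$, and note that $Z_\ell=\sum_{k\le\ell}w_k\operatorname{Re}(\overline{\varphi_k}\,\varepsilon_k)$. Expanding $|\hat\varphi_k|^2=|\varphi_k+\varepsilon_k|^2$ for $k\le\ell$ only, we obtain

$$\bar\theta_m-\theta_2-2Z_\ell=\sum_{k\le\ell}w_k|\varepsilon_k|^2+\sum_{\ell<k\le m}w_k|\hat\varphi_k|^2-B_\ell.\tag{9}$$

The right-hand side is at least $-B_\ell$. As $|\hat\varphi_k|^2\le2|\varphi_k|^2+2|\varepsilon_k|^2$, it is at most $B_\ell+2\sum_{k\le M}w_k|\varepsilon_k|^2$.

Next, $n^2|\hat\varphi_k|^2=n+n(n-1)\hat c_k$, so $|\hat\varphi_k|^2-\hat c_k=(1-|\hat\varphi_k|^2)/(n-1)$ lies in $[0,2/n]$. For either estimator, therefore,

$$\big|\hat\theta_m-\theta_2-2Z_\ell\big|\le B_\ell+2\sum_{k\le M}w_k\Big(|\varepsilon_k|^2+\frac1n\Big).$$

This bound does not depend on $m$. By (7), its expectation is at most $B_\ell+4M^5/(\pi n)$. ■

**Proof of Lemma 1:** Applying (6) to $u(x)=f^{(p)}(x+t)-f^{(p)}(x)$, with $t>0$, and using (3), we get

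$$\frac2\pi\sum_{k\ge1}k^{2p}|\varphi_k|^2(1-\cos kt)\le2\pi C^2t^{2\alpha}.$$

Average over $t\in[0,2/j]$. The average of $1-\cos kt$ is $1-\frac{\sin(2k/j)}{2k/j}$, which is nonnegative for all $k$ and at least $1/2$ for $k\ge j$. Thus

$$\frac1\pi\sum_{k\ge j}k^{2p}|\varphi_k|^2\le8\pi C^2j^{-2\alpha}.$$

Since $s>2$ forces $p\ge2$, we have $k^4\le j^{4-2p}k^{2p}$ for $k\ge j$, and the result follows. ■

**Proof of Theorem 2:** As $p\ge2$, condition (F) holds and $f$ is bounded. Also $\theta_2>0$, because a periodic function with $f''=0$ is constant. Put $\Delta_n=\hat\theta_{\hat m}-\theta_2$. Then $\hat h/h^*=(1+\Delta_n/\theta_2)^{-1/5}$ when $\hat\theta_{\hat m}>0$, so $\Delta_n\xrightarrow{p}0$ implies

$$\frac{\hat h}{h^*}-1=-\frac{\Delta_n}{5\theta_2}\,(1+o_p(1)).\tag{10}$$

It therefore suffices to study $\Delta_n$.

a) Given $\epsilon,\eta>0$, fix $\ell$ with $B_\ell\le\epsilon$ and take $M=\lfloor(\epsilon n)^{1/5}\rfloor$. By hypothesis $\mathrm P(\ell\le\hat m\le M)\to1$, and $Z_\ell\xrightarrow{p}0$ by the law of large numbers. From (5) and Markov's inequality,

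$$\limsup\mathrm P(|\Delta_n|>2\eta)\le3\epsilon/\eta.$$

Letting $\epsilon\to0$ gives $\Delta_n\xrightarrow{p}0$.

b) Take $\ell=\lceil C_1n^{\xi_1}\rceil$ and $M=\lfloor C_2n^{\xi_2}\rfloor$. By (4), $\mathrm P(\ell\le\hat m\le M)\to1$, and in particular $\ell\le M$ for large $n$. Inequality (5), Lemma 1 and Markov's inequality give

$$\Delta_n=2Z_\ell+O_p(r_n),\qquad r_n=\ell^{4-2s}+\frac{M^5}n=O\big(n^{-2\xi_1(s-2)}+n^{-(1-5\xi_2)}\big).\tag{11}$$

As $Z_\ell$ is a centred sample mean,

$$\mathrm EZ_\ell^2\le\frac{\|f\|_\infty}n\int g_\ell^2=\frac{\|f\|_\infty}{\pi n}\sum_{k\le\ell}k^8|\varphi_k|^2.$$

If $s>4$, then $f^{(4)}$ is continuous and the last sum is at most $\pi\int(f^{(4)})^2$, so $\mathrm EZ_\ell^2=O(1/n)$. If $s\le4$, Lemma 1 with $j=k$ gives $k^8|\varphi_k|^2\le8\pi^2C^2k^{8-2s}\le8\pi^2C^2\ell^{8-2s}$ for $k\le\ell$, so

$$\mathrm EZ_\ell^2=O\big(\ell^{4-2s}\cdot\ell^5/n\big)=O(r_n^2).$$

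In both cases $\Delta_n=O_p(n^{-1/2}+r_n)$, and (10) gives the stated rate.

c) The conditions on $\xi_1$ and $\xi_2$ make $r_n=o(n^{-1/2})$ in (11). Let

$$Z=\frac1n\sum_{j=1}^n\big\{f^{(4)}(X_j)-\mathrm Ef^{(4)}(X_j)\big\}.$$

Since $\ell\to\infty$ and $g_\ell$ is the $\ell$th Fourier partial sum of $f^{(4)}$,

$$n\,\mathrm E(Z_\ell-Z)^2\le\|f\|_\infty\int\big(g_\ell-f^{(4)}\big)^2\to0.$$

Hence, by the central limit theorem,

$$\sqrt n\,\Delta_n=2\sqrt n\,Z+o_p(1)\xrightarrow{d}N\big(0,4\operatorname{Var}f^{(4)}(X_1)\big).$$

Two integrations by parts give $\mathrm Ef^{(4)}(X_1)=\int f^{(4)}f=\theta_2$. By (10), the limiting variance of the relative error is $4\operatorname{Var}f^{(4)}(X_1)/(25\theta_2^2)=\sigma^2(f)$. ■
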